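# THE PRICE OF BREVITY IN A LANGUAGE THAT IS NOT TIGHT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pęski showed that, in a tight language, every informative theory has a brief informative consequence. He asked whether a transitive and locally generated language can fail to be tight. I study the algebraic language given by the affine symplectic group over $\mathbf F_2$, which is the symmetry group of one ternary relation. It is transitive, it is locally generated, it has finitely many types of tuples of each length, and it is not tight. The main result is an exact formula for the entropy of every consistent theory in this language. With binary outcomes, there is an informative theory whose best consequences in $s\ge 8$ variables have mistake rate between $2/s$ and $30/s$, and every number in $[0,1]$ is the entropy of some theory. I also characterize the generic sets of the language. The largest one in the standard local set of size $4^m$ has exactly $\binom{2m+1}{m}$ elements.

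## 1. INTRODUCTION

Suppose that an expert knows infinitely many general laws, and that together they let her predict almost everything. She must hand her client a finite summary. How much predictive power is lost?

(Pęski n.d.) gives a condition on the language, called tightness, under which nothing need be lost in the long run. He also shows that tightness creates a gap: a theory either allows a vanishing frequency of mistakes, or forces a frequency bounded below by a constant of the language. His concluding section asks whether tightness follows from his other two assumptions, transitivity and local generation.

Taken literally, that question has a cheap answer. Let an infinite vector space over $\mathbf F_2$ act on itself by translations. Any two-point set is avoided by a suitable hyperplane and by its complement, so the action is not tight. But this language distinguishes infinitely many kinds of pairs. It says little about languages like Pęski's tight examples, in which only finitely many things can be said about any fixed number of objects.

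This paper gives an example of the latter kind and determines the long-run predictive power of its theories. Both of Pęski's conclusions fail in it, and the size of the failure can be computed.

1.1. **Language.** An object is a basket containing an even number of goods. The distance between two baskets is the number of goods that belong to exactly one of them. The language is the group of all permutations that preserve one relation: *the perimeter of the triangle $x,y,z$ is divisible by four.*

The size of a basket is not expressible in this language. Nevertheless, suitable configurations of baskets constrain the last binary digits of their sizes. Each additional digit requires a configuration about twice as large. This is the source of the trade-off.

1.2. **Results.** All results concern this language.

Theorem 1 computes the entropy of a consistent theory, for any finite set of outcomes. If its patterns have at most $s\ge8$ variables, the entropy is the value of a finite optimization problem on at most $s/4$ residue classes of basket sizes. The entropy of an infinite theory is a limit of such values. With binary outcomes, the optimal mistake rate is half the entropy.

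Theorems 2 and 3 assume binary outcomes. Theorem 2 exhibits an informative theory for which the best summary in $s\ge 8$ variables has mistake rate between $2/s$ and $30/s$. No theory in $s$ variables has a positive mistake rate below $2/s$. Theorem 3 shows that the entropies of finite theories are exactly the dyadic rationals in $[0,1]$, while those of arbitrary theories fill the interval.

Theorem 4 shows that a set is generic if and only if a symmetry of the language takes it to a set of baskets of equal size. It also finds the exact size of the largest generic subset of each standard local set.

1.3. **Related literature.** The closest work is (Brenner, Hubička, Jahel, and Nešetřil 2026). They color by counts modulo powers of two, and prove that vectors in the binary symplectic space have infinite Ramsey degree. This answers a question of (Ivanov and Jaffrennou 2025). I use the same obstruction, and the qualitative failure of tightness is close in spirit to their theorem. The main addition here is a converse for density and entropy: these residues are the *only* obstruction. I also construct obstructions whose size is optimal up to a constant factor. Both steps are needed for the sharp results above.

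Theorem 1 is an analogue of the Erdős–Stone theorem and of its entropy version for graphs, (Alekseev 1992) and (Bollobás and Thomason 1997). For vector spaces without a form, see (Geelen and Nelson 2015) and (Grosser, Hatami, Nelson, and Norin 2021). In those settings, zero is isolated among the possible values. Templates are used for counting in (Falgas-Ravry, O'Connell, and Uzzell 2019). (Kalai, Lifshitz, Minzer, and Ziegler 2024) compare the middle layer of the cube with a residue class of layers in Gowers norm. Lemma 3 below makes an exact comparison of a related kind.

The proof of Proposition 2 follows the method of compact extensions of (Furstenberg 1977), using Ramsey's theorem for the coloring step. It also uses the norms of (Gowers 2001) and (Host and Kra 2005). The random conditioning in Lemma 4 is the pinning technique, see (Montanari 2008). Lemma 5 is a relative of the Littlewood–Offord bound of (Erdős 1945). (Linial and Samorodnitsky 2002) prove a bound of similar form, with an unspecified constant, for codes of rate above one half.

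## 2. LANGUAGE

2.1. **Definitions.** I use Pęski's algebraic definitions. A *language* is a group $G$ of permutations of an infinite set $X$ of instances. A *copy* of $S\subseteq X$ is a set $gS$ with $g\in G$. The set $Y$ of outcomes is finite, with $|Y|\ge2$. A *model* is a map $\theta:X\to Y$.

A *pattern* is a pair $(S,\tau)$, where $S\subseteq X$ is finite and nonempty and $\tau:S\to Y$. A model *omits* the pattern if there is no $g\in G$ with $\theta(gx)=\tau(x)$ for all $x\in S$. A *theory* $T$ is a set of patterns, and $\mathcal M(T)$ is the set of models that omit all of them. The theory is *consistent* if $\mathcal M(T)\neq\varnothing$. It *implies* $T'$ if $\mathcal M(T)\subseteq\mathcal M(T')$.

The *length* of $T$ is the supremum of $|S|$ over its patterns. I write $T_s$ for the set of patterns of $T$ with $|S|\le s$.

A finite set $U$ is *local* if any two tuples from $U$ in the same $G$-orbit are in the same orbit of the setwise stabilizer $G_U$. The language is *locally generated* if there is an increasing sequence of local sets such that every finite set has a copy in one of them.

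A finite set $S$ is *generic* if, for each $\varepsilon>0$, there is a local $U$ such that every $D\subseteq U$ with $|D|\ge\varepsilon|U|$ contains a copy of $S$. A transitive, locally generated language is *tight* if, for some $c>0$, every finite set $A$ has a generic subset of size at least $c|A|$.

2.2. **The example.** From now on, $X$ is the set of finite subsets of $\{1,2,\dots\}$ of even size, viewed as vectors over $\mathbf F_2$. Thus $x+y$ is the symmetric difference, $xy$ is the intersection, and $|x|$ is the size, or *weight*. Put
$$q(x)=|x|/2,\qquad \omega(x,y)=|xy| \bmod 2 .$$
Let $G$ consist of the maps $x\mapsto a+Lx$, where $a\in X$ and $L$ is a linear bijection of $X$ that preserves $\omega$. Write $[N]=\{1,\dots,N\}$. For $m\ge1$, let $X_m$ be the set of even subsets of $[2m+1]$, so that $|X_m|=4^m$.

**Lemma 1.** *The group $G$ consists of all permutations of $X$ that preserve the relation*
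$$R(x,y,z)\iff |x+y|+|y+z|+|z+x|\equiv0 \pmod 4 .$$
*It is transitive and has finitely many orbits on tuples of each length. The sets $X_m$ are local, so the language is locally generated. An injective affine map from a finite affine subspace of $X$ into $X$ extends to an element of $G$ whenever its linear part preserves $\omega$.*

*Proof.* The form $\omega$ is alternating, and it is nondegenerate on $X_m$. Hence $X=X_m\oplus X_m^\perp$. By Witt's theorem, a linear isometry between subspaces of $X_m$ extends to $X_m$. It extends further by the identity on $X_m^\perp$. Together with translations, this gives the last claim, locality and transitivity. It also shows that the orbit of a tuple is determined by its affine relations and by the values of $\omega$ on its differences.

The perimeter of $x,y,z$ is congruent to $2|(x+y)(x+z)|$ modulo 4, so $G$ preserves $R$. Conversely, a permutation $g$ that preserves $R$ and fixes $0$ preserves $\omega$. Then $g(x+y)+gx+gy$ is orthogonal to every $gz$, so $g$ is linear. □

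In particular, any theory of finite length is equivalent to a finite theory.

**Lemma 2.** *For every $\phi:\mathbf Z/2^k\to\mathbf R$ and every finite nonempty $A\subseteq X$, there is $a\in X$ such that*
$$\frac1{|A|}\sum_{x\in A}\phi(q(x+a))\ \ge\ 2^{-k}\sum_c\phi(c).$$

*Proof.* If $\zeta\ne\pm1$ is a root of unity, then
$$\sum_{x\in X_m}\zeta^{|x|}=\tfrac12\left[(1+\zeta)^{2m+1}+(1-\zeta)^{2m+1}\right]=o(4^m).$$
So $q$ is asymptotically uniform modulo $2^k$ on $X_m$. The mean of the left side over $a\in X_m$ therefore tends to the right side. The left side takes only finitely many values, and the claim follows. □

2.3. **Changing weights.** Let $u\geq 1$ be odd and let $c\ge0$ be an integer. Repeat each coordinate $u$ times and append $2c$ ones. By Lemma 1, for every finite $S$ there is then $g\in G$ with
$$q(gx)=u\,q(x)+c\quad\text{for all }x\in S. \tag{2.1}$$
The next two results describe how much more freedom there is. They are proved in Appendix A.

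**Lemma 3.** *Let $k\ge1$ and $|S|<2^{k+3}$. Suppose that $f:S\to\mathbf Z$ satisfies $f\equiv q \pmod{2^k}$. For every sufficiently large integer $c$, there is $g\in G$ with $q(gx)=f(x)+c$ for all $x\in S$.*

**Proposition 1.** *For each $K\ge2$, there is a set $P_K\subseteq X$ with $|P_K|<15\cdot2^K$ such that*

(a) *every element of $P_K$ has weight $0$ or $2^{K-1}$;*

(b) *no copy of $P_K$ has all its weights congruent modulo $2^K$.*

For $K\ge3$, Lemma 3 shows that any set with these two properties has at least $2\cdot2^K$ elements.

I will use the following consequence of (a) and (2.1):
$$\text{if } 0\le b<b' \text{ and } (b'-b)/2^i \text{ is an odd integer, then } P_{i+2}\text{ has a copy in } q^{-1}\{b,b'\}. \tag{2.2}$$

## 3. LEARNING

3.1. **Model.** Logarithms are to base 2. For a consistent theory $T$ and a finite nonempty set $A$, let $\mathcal M(A;T)$ be the set of restrictions to $A$ of models in $\mathcal M(T)$. The *entropy* is defined by
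$$\mathcal E(A;T)=\frac{\log|\mathcal M(A;T)|}{|A|},\qquad \mathcal E(T)=\inf_A\mathcal E(A;T).$$
If $T$ is the union of an increasing sequence of theories $T^{(n)}$, compactness of $Y^X$ gives
$$\mathcal M(A;T)=\mathcal M(A;T^{(n)})\text{ for all large }n,\quad\text{and hence}\quad \mathcal E(T)=\lim_n\mathcal E(T^{(n)}). \tag{3.1}$$

A decision maker fixes a sequence of distinct instances and a possibly randomized learning rule. She predicts each outcome and then observes it. Let $r_t$ be her expected fraction of mistakes in the first $t$ periods, under the worst model in $\mathcal M(T)$. The *mistake rate* $r(T)$ is the infimum of $\limsup_t r_t$ over sequences and rules. The theory is informative, or *sufficient for deduction*, if some sequence and rule give $r_t\to0$.

3.2. **Templates.** A *template* $\Gamma$ on $A\subseteq X$ assigns a nonempty set $\Gamma(x)\subseteq Y$ to each $x\in A$. A pattern $(S,\tau)$ *fits* $\Gamma$ if there is $g$ with $gS\subseteq A$ and $\tau(x)\in\Gamma(gx)$ for all $x\in S$. The template is *admissible* for $T$ if no pattern of $T$ fits it.

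Admissibility is preserved by restriction and by the action of $G$. A template on $X$ is admissible exactly when every model with $\theta(x)\in\Gamma(x)$ for all $x$ belongs to $\mathcal M(T)$.

**Lemma 4.** *For every consistent $T$ and every $l$, there is an admissible template $\Gamma$ on $X_l$ with*
$$\frac1{|X_l|}\sum_{x\in X_l}\log|\Gamma(x)|\ \ge\ \limsup_m\mathcal E(X_m;T).$$

The proof is in Appendix B.

For a finite set $C$ of nonnegative integers, let
$$\Lambda_N(C)=\{x\in X: x\subseteq[N],\ q(x)\in C\}.$$
The sets $\Lambda_N(\{c\})$ are called *layers*. Ramsey's theorem says the following. Given $C$, $N$ and a number of colors, there is $N'$ such that every coloring of $\Lambda_{N'}(C)$ is constant on each layer inside some $N$-element subset of $[N']$. The next result, proved in Appendix C, is a density counterpart.

**Proposition 2.** *Fix a finite nonempty $C$, an integer $N>2\max C$, and $\varepsilon>0$. For all sufficiently large $m$ and every $f:X_m\to[0,1]$, there is $g\in G$ such that $g\Lambda_N(C)\subseteq X_m$ and*
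$$\frac1{|C|}\sum_{c\in C}\ \min_{x\in\Lambda_N(\{c\})}f(gx)\ \ge\ \frac1{|X_m|}\sum_{x\in X_m}f(x)-\varepsilon .$$

## 4. MAIN RESULTS

4.1. **Case $Y$ finite.** A template on $X$ is *$2^k$-periodic* if $\Gamma(x)$ depends only on $q(x)$ modulo $2^k$. In that case, write $\Gamma[c]$ for its value on the class of $c$, and put
$$\operatorname{val}(\Gamma)=2^{-k}\sum_{c\in\mathbf Z/2^k}\log|\Gamma[c]|.$$

**Theorem 1.** *Let $k\ge1$, and let $T$ be a consistent theory of length less than $2^{k+3}$. Then*
$$\mathcal E(T)=\max\{\operatorname{val}(\Gamma):\Gamma\text{ is $2^k$-periodic and admissible for }T\}.$$
*For every consistent theory, $\mathcal E(T)=\lim_s\mathcal E(T_s)=\lim_m\mathcal E(X_m;T)$.*

*Proof.* Let $\Gamma$ be periodic and admissible. Its translates are admissible, so Lemma 2 gives $\mathcal E(A;T)\ge\operatorname{val}(\Gamma)$ for every $A$. Put $e=\limsup_m\mathcal E(X_m;T)$, and note that $e\ge\mathcal E(T)$. It is enough to find an admissible $2^k$-periodic template of value at least $e$.

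First, I choose a window of weights. Consider sets with fewer than $2^{k+3}$ elements, each element labeled by its value of $q$ modulo $2^k$. By Lemma 1, there are finitely many such labeled sets up to label-preserving maps from $G$. Apply Lemma 3 to one representative of each class, with $f$ the least nonnegative residue of $q$. Choose one large multiple $a$ of $2^k$ that works for all representatives, and let $C=\{a,\dots,a+2^k-1\}$. Then:

(∗) Every set with fewer than $2^{k+3}$ elements can be moved into $q^{-1}(C)$ by an element of $G$ that preserves $q$ modulo $2^k$ on that set.

Next, fix a large $N$. Take $N'$ from Ramsey's theorem, with the nonempty subsets of $Y$ as colors. For large $m$, take the template $\Gamma$ on $X_m$ from Lemma 4, and apply Proposition 2 to $f=\log|\Gamma|/\log|Y|$. This gives an admissible template on $\Lambda_{N'}(C)$ for which the layer minima of $\log|\Gamma|$ have mean at least $e-1/N$.

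Permutations of the goods belong to $G$. So Ramsey's theorem gives an admissible template on $\Lambda_N(C)$ that is constant on each layer and satisfies the same bound.

There are finitely many maps from $C$ to subsets of $Y$, so one of them arises for infinitely many $N$. It defines an admissible template on $q^{-1}(C)$. Its periodic extension has value at least $e$, and it is admissible by (∗). This proves the formula, and also that $\mathcal E(X_m;T)\to\mathcal E(T)$.

For an arbitrary consistent theory, use (3.1) and the inequalities $\mathcal E(T)\le\mathcal E(X_m;T)\le\mathcal E(X_m;T_s)$. □

4.2. **Case $Y=\{0,1\}$.** In this case, entropy determines the mistake rate. The upper bound below is the usual randomized halving argument, see (Cesa-Bianchi et al. 1997).

**Corollary 1.** *If $Y=\{0,1\}$ and $T$ is consistent, then $r(T)=\mathcal E(T)/2$. Some sequence and rule attain this rate.*

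*Proof.* Let $A$ consist of the first $t$ instances of any sequence. Choose $s$ with $\mathcal M(A;T)=\mathcal M(A;T_s)$. By Theorem 1 and Lemma 2, some template on $X$ that is admissible for $T_s$ allows both outcomes on at least $\mathcal E(T)t$ elements of $A$. Choose those outcomes by independent fair coins. Every rule then makes at least $\mathcal E(T)t/2$ mistakes in expectation.

For the converse, present disjoint cosets of $X_{m_1},X_{m_2},\dots$ in turn. Let $m_i\to\infty$ so slowly that each block is asymptotically negligible relative to the preceding blocks together. Within a block, keep the model restrictions that agree with the observations in that block. Let $p$ be the fraction of them that assign 1 to the current instance. Since
$$\tfrac12\log\tfrac1p+\tfrac12\log\tfrac1{1-p}\ge1,$$
one can randomize so that the error probability is at most the first term if the outcome is 1, and at most the second if it is 0. Over block $i$, these bounds telescope to $\frac12\log|\mathcal M(X_{m_i};T)|$. Theorem 1 completes the proof. □

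Write $(S,1)$ for the pattern with $\tau\equiv1$, and let
$$T^*=\{(P_K,1):K\ge2\}.$$
This theory is consistent, because the model $\theta\equiv0$ satisfies it.

**Theorem 2.** *Let $Y=\{0,1\}$ and $s\ge8$.*

(a) *Every consistent theory of length at most $s$ has mistake rate either $0$ or at least $2/s$.*

(b) *The theory $T^*$ is sufficient for deduction, and $r(T^*_s)<30/s$.*

(c) *Every theory of length at most $s$ that is implied by $T^*$ has mistake rate at least $2/s$.*

*Proof.* Choose $k\ge1$ with $2^{k+2}\le s<2^{k+3}$, so that $2^{-k}\ge4/s$. By Theorem 1, the entropy of a consistent theory of length at most $s$ is a multiple of $2^{-k}$. Corollary 1 gives (a).

For (b), let $\Gamma$ be periodic and admissible for $(P_2,1),\dots,(P_K,1)$. By (2.2), all integers $c\ge0$ with $1\in\Gamma[c]$ are congruent modulo $2^{K-1}$. Hence $\operatorname{val}(\Gamma)\le2^{1-K}$, and these patterns give a mistake rate of at most $2^{-K}$. Letting $K\to\infty$ and using Corollary 1 shows that $T^*$ is sufficient for deduction.

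If $s\ge60$, take the largest $K$ with $15\cdot2^K\le s$. Then $r(T_s^*)\le2^{-K}<30/s$. If $s<60$, use $r(T_s^*)\le1/2$.

For (c), let $T^*$ imply a theory $T$ of length at most $s$. Put $\Gamma[0]=\{0,1\}$, and $\Gamma[c]=\{0\}$ for the other classes modulo $2^k$. It is enough to show that $\Gamma$ is admissible for $T$.

Suppose that $(S,\tau)\in T$ fits $\Gamma$. After replacing the pattern by a copy, $q\equiv0\pmod{2^k}$ on the set $D=\tau^{-1}(1)$. By Lemma 3, $D$ has a copy of constant weight. By Proposition 1, $D$ therefore contains no copy of any $P_K$. The indicator of $D$ thus satisfies $T^*$ but does not omit $(S,\tau)$, a contradiction. □

So $T^*$ has no brief informative consequence. Parts (b) and (c) also show that the gap in (a) is sharp up to a factor of 15. The next result shows that finite summaries can lose information at every level of entropy below one.

**Theorem 3.** *Let $Y=\{0,1\}$. The entropies of finite consistent theories are exactly the dyadic rationals in $[0,1]$. For every $\beta\in[0,1)$, there is a theory of entropy $\beta$ such that every finite theory implied by it has entropy greater than $\beta$.*

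*Proof.* Finite theories have dyadic entropy by Theorem 1.

Fix $k\ge1$ and a nonempty $C\subseteq\{0,\dots,2^k-1\}$. I claim that, for large $N'$, the function $q$ takes at least $|C|$ values modulo $2^k$ on every copy of $S_C=\Lambda_{N'}(C)$.

Choose $N>2\max C$ so large that, for each pair $b<b'$ in $C$, the copy of $P_{i+2}$ given by (2.2) lies in $\Lambda_N(C)$. Here $i<k$. Choose $N'$ by Ramsey's theorem for $2^k$ colors. For any $g$, the residue of $q(gx)$ is then constant on each layer inside some $N$-element set. If two layers had the same residue, a copy of $P_{i+2}$ would have constant weight modulo $2^{k+1}$. This contradicts Proposition 1 and proves the claim.

For $0\le j\le2^k$, let $T_{k,j}=\{(S_C,1):|C|=j+1\}$. By the claim, any template that allows the outcome 1 on at most $j$ classes modulo $2^k$ is admissible for $T_{k,j}$. By (2.1), an admissible periodic template allows 1 on at most $j$ of any $2^k$ consecutive values of $q$. Hence $\mathcal E(T_{k,j})=j/2^k$.

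Finally, put $j_k=\lfloor\beta2^k\rfloor+1$ and $T^{(n)}=\bigcup_{k\le n}T_{k,j_k}$. Since $j_{k+1}\le2j_k$, there are sets $B_k\subseteq\mathbf Z/2^k$ of size $j_k$ such that $B_{k+1}$ projects into $B_k$. The template that allows both outcomes on $B_n$, and only 0 elsewhere, is admissible for $T^{(n)}$. Thus $\mathcal E(T^{(n)})=j_n/2^n>\beta$. By (3.1), the union of the $T^{(n)}$ has entropy $\beta$, and each of its finite consequences is implied by some $T^{(n)}$. □

## 5. FAILURE OF TIGHTNESS

The size of generic sets is controlled by the following fact about binary codes, proved in Appendix D.

**Lemma 5.** *Let $v_1,\dots,v_n\in\mathbf F_2^M$ have odd weights and even pairwise intersections. For every $a\in\mathbf F_2^M$ and every $w$, at most $\binom n{\lfloor n/2\rfloor}$ vectors $x\in\mathbf F_2^n$ satisfy $|a+\sum_ix_iv_i|=w$.*

**Theorem 4.** *A finite subset of $X$ is generic if and only if it has a copy of constant weight. The largest generic subset of $X_m$ has exactly*
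$$\binom{2m+1}{m}=(1+o(1))\frac{2}{\sqrt{\pi m}}\,|X_m|$$
*elements. In particular, the language is not tight.*

*Proof.* Apply Proposition 2 with $|C|=1$ to the indicator of a dense set. It shows that layers are generic. Hence so are their subsets and the copies of those subsets.

Conversely, let $S$ be generic, and choose $k\geq1$ with $|S|<2^{k+3}$. By Lemma 2, any local set has at least a fraction $2^{-k}$ of its elements in some translate of $\{x:q(x)\equiv0 \bmod 2^k\}$. So $S$ has a copy on which $q\equiv0\pmod{2^k}$. Lemma 3 gives a copy of constant weight.

One of $m$ and $m+1$ is even. The elements of $X_m$ with that weight form a generic set of size $\binom{2m+1}m$.

For the upper bound, let $S\subseteq X_m$, and suppose that $gS$ has constant weight. Write $\mathbf F_2^{2m+1}=X_m\oplus\langle\mathbf 1\rangle$, where $\mathbf 1$ is the all-ones vector. Map $x+\epsilon\mathbf 1$ to $(gx,\epsilon)$, using one new coordinate. This map is affine, and its linear part preserves the dot product modulo 2. Apply Lemma 5, with $v_i$ the images of the standard basis vectors under the linear part. □

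## 6. COMMENTS AND CONCLUSION

Tightness cannot be removed from Pęski's theorems, even when the language is the symmetry group of a single relation and has finitely many types of tuples of each length. In the example, his constant gap is replaced by a gap of order $1/s$ for theories of length $s$.

There are three limitations. First, patterns are understood in the algebraic sense, as in Pęski's main theorems and in his question. The relation $R$ is not externally stable in his sense, because quantifier-free formulas in $R$ do not detect the equation $x+y=z+w$. The example does not settle the question for externally stable relational languages. Second, I have not optimized the constants 2 and 30. Third, the proof of Proposition 2 uses compactness, so it gives no rate of convergence to the long-run mistake rate.

## REFERENCES

Alekseev, V. E. (1992): "Range of Values of Entropy of Hereditary Classes of Graphs," *Diskretnaya Matematika*, 4.

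Bollobás, B., and A. Thomason (1997): "Hereditary and Monotone Properties of Graphs," in *The Mathematics of Paul Erdős II*. Springer.

Brenner, S., J. Hubička, C. Jahel, and J. Nešetřil (2026): "Parity Obstructions to Precompact Ramsey Expansions," arXiv:2611.38698.

Cesa-Bianchi, N., Y. Freund, D. Haussler, D. Helmbold, R. Schapire, and M. Warmuth (1997): "How to Use Expert Advice," *Journal of the ACM*, 44.

Erdős, P. (1945): "On a Lemma of Littlewood and Offord," *Bulletin of the AMS*, 51.

Falgas-Ravry, V., K. O'Connell, and A. Uzzell (2019): "Multicolor Containers, Extremal Entropy, and Counting," *Random Structures and Algorithms*, 54.

Furstenberg, H. (1977): "Ergodic Behavior of Diagonal Measures and a Theorem of Szemerédi on Arithmetic Progressions," *Journal d'Analyse Mathématique*, 31.

Geelen, J., and P. Nelson (2015): "An Analogue of the Erdős–Stone Theorem for Finite Geometries," *Combinatorica*, 35.

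Gowers, W. T. (2001): "A New Proof of Szemerédi's Theorem," *Geometric and Functional Analysis*, 11.

Grosser, S., H. Hatami, P. Nelson, and S. Norin (2021): "Typical Structure of Hereditary Properties of Binary Matroids," arXiv:2105.02278.

Host, B., and B. Kra (2005): "Nonconventional Ergodic Averages and Nilmanifolds," *Annals of Mathematics*, 161.

Ivanov, A., and F. Jaffrennou (2025): "Ramsey Property for Spaces with Bilinear Forms," arXiv:2503.08312.

Kalai, G., N. Lifshitz, D. Minzer, and T. Ziegler (2024): "A Dense Model Theorem for the Boolean Slice," arXiv:2402.05217.

Khovanov, M. (2004): "Crossingless Matchings and the Cohomology of $(n,n)$ Springer Varieties," *Communications in Contemporary Mathematics*, 6.

Linial, N., and A. Samorodnitsky (2002): "Linear Codes and Character Sums," *Combinatorica*, 22.

Montanari, A. (2008): "Estimating Random Variables from Random Sparse Observations," *European Transactions on Telecommunications*, 19.

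Pęski, M. (n.d.): "Learning through Theories," working paper, University of Chicago.

## APPENDIX A. CHANGING WEIGHTS

A.1. **Proof of Lemma 3.** Write $x^I=\prod_{i\in I}x_i$, regarded as an integer. Every integer function on a finite nonempty set $S$ of binary vectors is an integer combination of monomials $x^I$ with $|I|\le\log|S|$.

This follows by induction on $|S|$. Split $S$ by a nonconstant coordinate $i$, and let $y\in\{x_i,1-x_i\}$ be the indicator of the smaller part. Interpolate on the larger part. Then correct the values on the smaller part by adding $y$ times a polynomial of degree at most $\log|S|-1$.

Thus $f-q=2^k\sum_{|I|\le k+2}n_Ix^I$ on $S$, with finitely many nonzero integers $n_I$. For each $I$, let $\ell_I(x)\in\mathbf F_2^{k+2}$ be the vector $(1+x_i)_{i\in I}$, padded with zeros. Put
$$\psi_I(x)=(\xi\cdot\ell_I(x))_{\xi\in\mathbf F_2^{k+2}} .$$
Then $q(\psi_I(x))=2^k(1-x^I)$, and the complementary vector has $q=2^k(1+x^I)$. Both vectors depend affinely on $x$. Both are tables of affine functions of $\xi$, and any two such tables have even intersection because $k+2\ge3$.

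Choose $m$ with $S\subseteq X_m$. For each $I$, append to $x\in X_m$ either $|n_I|$ copies of $\psi_I(x)$, if $n_I<0$, or $n_I$ copies of its complement, if $n_I>0$. The resulting map is injective and affine, and its linear part preserves $\omega$. On $S$, it changes $q$ to $f$ plus a constant. Apply Lemma 1 and (2.1). □

A.2. **Proof of Proposition 1.** The proof rests on a parity observation and an identity.

*Parity.* Suppose that all vectors in $x+\operatorname{span}(u_1,\dots,u_r)$ have the same weight modulo $2^K$, where $r\le K$. For nonempty $J\subseteq[r]$, the sum
$$\sum_{J'\subseteq J}(-1)^{|J'|}\Big|x+\sum_{j\in J'}u_j\Big|$$
is divisible by $2^K$. Each coordinate in $\prod_{j\in J}u_j$ contributes $\pm2^{|J|-1}$, and every other coordinate contributes 0. So $\prod_{j\in J}u_j$ has even weight. It follows that *every polynomial in $u_1,\dots,u_r$ without constant term has even weight.*

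*Identity.* For all $a_1,a_2,a_3,b_1,b_2,b_3\in\mathbf F_2$,
$$\begin{aligned}
a_1b_1+a_1a_2a_3={}&a_2a_3b_1+a_1a_3b_2+a_1a_2b_3\\
&+a_1(1+a_2+a_3)(1+b_2+b_3)\\
&+a_2(a_1+a_3)(b_1+b_3)+a_3(a_1+a_2)(b_1+b_2)\\
&+(a_1+a_2)(a_1+a_3)(a_1+b_1+b_2+b_3).
\end{aligned}\tag{A.1}$$
To check this, use $a_i^2=a_i$. On the right, the coefficients of $b_1,b_2,b_3$ are $a_1,0,0$, and the remainder is $a_1a_2a_3$.

The seven terms on the right are polynomials without constant term in the following triples, respectively:
$$\begin{gathered}
(a_2,a_3,b_1),\quad(a_1,a_3,b_2),\quad(a_1,a_2,b_3),\quad(a_1,a_2+a_3,b_2+b_3),\\
(a_2,a_1+a_3,b_1+b_3),\quad(a_3,a_1+a_2,b_1+b_2),\quad(a_1+a_2,\,a_1+a_3,\,a_1+b_1+b_2+b_3).
\end{gathered}$$
Suppose that
$$b_1=a_2a_3,\qquad b_2=a_1a_3,\qquad b_3=a_1a_2. \tag{A.2}$$
Then the third entry of each triple is the product of the first two.

*Construction.* Identify $2^K$ goods with the points of $\mathbf F_2^K$. Vectors become Boolean functions of the coordinates $z_1,\dots,z_K$. Put $y_d=z_dz_{d+1}\cdots z_K$. For each $d$ with $2\le d\le K-1$, take
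$$a_1=z_{d-1},\qquad a_2=z_d,\qquad a_3=y_{d+1},$$
and define the $b_j$ by (A.2). In particular, $b_1=y_d$. For $i=1,\dots,7$, let $W_{d,i}$ be the span of $z_1,\dots,z_{d-2}$ and the $i$th triple. It has $d+1\le K$ generators.

Partition the goods according to the values of $z_1,\dots,z_{d-2}$ and of the first two entries of the triple. Every element of $W_{d,i}$ is constant on each cell. Each cell is the union of two fibers of
$$(z_1,\dots,z_d,y_{d+1}):\mathbf F_2^K\to\mathbf F_2^{d+1}.$$
These fibers have size $1$ or $2^{K-d}-1$, so each cell has even size.

Let $x_{d,i}$ contain exactly half of every cell. Then every vector in $x_{d,i}+W_{d,i}$ has weight $2^{K-1}$. Define
$$P_K=\operatorname{span}(z_1,\dots,z_K)\ \cup\ \bigcup_{d=2}^{K-1}\bigcup_{i=1}^7(x_{d,i}+W_{d,i}).$$
Property (a) holds, and $|P_K|\le2^K+7\sum_{d=2}^{K-1}2^{d+1}<15\cdot2^K$. All the generators used above are differences of elements of $P_K$, so they lie in $X$.

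*Property (b).* Suppose that $gP_K$ has constant weight modulo $2^K$. Denote the linear part of $g$ by $u\mapsto u'$. For $2\le d\le K$, put
$$p_d=|z_1'\cdots z_{d-1}'y_d'| \bmod 2 .$$

Fix $d\le K-1$. Identity (A.1) does not require (A.2), so it applies coordinatewise to $a_1',\dots,b_3'$. Multiply it by $z_1'\cdots z_{d-2}'$. By the parity observation for $g(x_{d,i}+W_{d,i})$, each of the seven terms on the right has even weight. The left side then gives $p_d=p_{d+1}$.

The parity observation for $g\operatorname{span}(z_1,\dots,z_K)$ gives $p_K=0$. However,
$$p_2=\omega(z_1',y_2')=\omega(z_1,y_2)=|z_1\cdots z_K|=1 .$$
This is a contradiction. □

## APPENDIX B. PROOF OF LEMMA 4

Let $n=|X_l|$. Let $\alpha$ be the largest mean of $\log|\Gamma|$ over admissible templates on $X_l$. Write $H$ for Shannon entropy.

For a distribution $\nu$ on $\mathcal M(X_l;T)$, let $\Sigma(\nu)$ be the sum of the entropies of its $n$ marginals. Then $\Sigma(\nu)\ge H(\nu)$. If equality holds, $\nu$ is a product distribution. The supports of its marginals then form an admissible template, so $\Sigma(\nu)\le\alpha n$. By compactness of the simplex, for each $\varepsilon>0$ there is $D\ge0$ such that
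$$\Sigma(\nu)\le(\alpha+\varepsilon)n+D\,(\Sigma(\nu)-H(\nu))\quad\text{for all }\nu. \tag{B.1}$$

Let $m\ge l$, and let $\theta$ be uniform on $\mathcal M(X_m;T)$. Its law is invariant under $G_{X_m}$. Independently of $\theta$, let $Z$ contain each element of $X_m$ independently with probability $\rho$. Write $\theta_Z$ for the restriction of $\theta$ to $Z$, and put
$$h(\rho)=H(\theta(x)\mid Z,\theta_Z).$$
This does not depend on $x$. It is nonincreasing in $\rho$ and lies in $[0,\log|Y|]$. By the chain rule,
$$\mathcal E(X_m;T)\le\rho\log|Y|+h(\rho). \tag{B.2}$$

Fix $x\in X_l$ and $0<\rho\le1/2$. The space $X_m$ contains $\lfloor m/l\rfloor$ mutually orthogonal nondegenerate subspaces of dimension $2l$. Their translates through $x$ meet only at $x$. Each translate is the image of $X_l$ under an element of $G_{X_m}$ that fixes $x$.

Let $Z'$ be an independent copy of $Z$. With probability $1-o(1)$ as $m\to\infty$, the set $Z'\cup\{x\}$ contains one of these translates. The random set $Z\cup Z'$ has density at most $2\rho$. Conditioning on $Z'$ and using invariance gives
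$$h(2\rho)\le H\big(\theta(x)\mid Z,\theta_{Z\cup(X_l\setminus\{x\})}\big)+o(1).$$
Sum over $x\in X_l$ and use the chain rule to obtain $H(\theta_{X_l}\mid Z,\theta_Z)\ge nh(2\rho)-o(1)$.

Now apply (B.1) to the conditional law of $\theta_{X_l}$ given $(Z,\theta_Z)$, and take expectations:
$$h(\rho)\le\alpha+\varepsilon+D\,(h(\rho)-h(2\rho))+o(1).$$
Fix $J\geq1$. For each $m$, one of the values $\rho=2^{-j}$ with $J<j\le2J$ satisfies $h(\rho)-h(2\rho)\le(\log|Y|)/J$. By (B.2),
$$\limsup_m\mathcal E(X_m;T)\le\alpha+\varepsilon+(D/J+2^{-J})\log|Y| .$$
Let $J\to\infty$, and then $\varepsilon\to0$. □

## APPENDIX C. PROOF OF PROPOSITION 2

The proof passes to a measure-preserving system. There, Ramsey's theorem handles functions obtained from finitely many compact extensions. The remaining part of a function does not affect the relevant averages.

C.1. **Frames and the limit system.** A tuple $v\in X^N$ is a *frame* if $\omega(v_i,v_j)=1$ for all $i\ne j$. Subtuples of frames are frames. A random tuple in $X_m^N$ is linearly independent with probability tending to one. Hence the proportion of frames tends to $2^{-\binom N2}$.

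Write $v_I=\sum_{i\in I}v_i$. For a frame $v$ and even sets $I,J\subseteq[N]$,
$$\omega(v_I,v_J)\equiv|I||J|-|I\cap J|\equiv\omega(I,J).$$
It suffices to prove the Proposition for odd $N$. In that case, $I\mapsto a+v_I$ is injective on even sets by nondegeneracy. By Lemma 1, it extends to an element of $G$.

Let $\Omega=[0,1]^X$, with shifts $(\sigma_a\eta)(x)=\eta(x+a)$. For a function $f$ on $\Omega$, write $\sigma_af=f\circ\sigma_a$ and
$$\Phi_vf=\frac1{|C|}\sum_{c\in C}\ \min_{I\in\Lambda_N(\{c\})}\sigma_{v_I}f .$$

Suppose that the Proposition fails for functions $f_m$ along an infinite sequence of $m$. Extend each $f_m$ by zero. Let $\mu_m$ be the law of its shift by a uniform element of $X_m$. A subsequence converges weakly to a shift-invariant probability measure $\mu$. The function $f^*(\eta)=\eta(0)$ and all the functions $\Phi_vf^*$ are continuous. Therefore
$$\Phi_vf^*\le\int f^*d\mu-\varepsilon\quad\mu\text{-almost everywhere, for every frame }v\in X^N. \tag{C.1}$$
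I derive a contradiction. From now on, $\sigma$-algebras are taken modulo null sets.

C.2. **Compact extensions.** Let $\mathcal B$ be a shift-invariant $\sigma$-algebra, with conditional measures $\mu_\eta$. Write $\|\cdot\|_\eta$ for the norm of $L^2(\mu_\eta)$. By invariance, $\|\sigma_aF\|_\eta=\|F\|_{\sigma_a\eta}$ almost everywhere.

Call a bounded function $F$ *compact over $\mathcal B$* if, for every $\delta>0$, there is $K$ with the following property. For almost every $\eta$, the set $\{\sigma_aF:a\in X\}$ can be split into $K$ parts of $\|\cdot\|_\eta$-diameter at most $\delta$.

These functions form a shift-invariant algebra that contains all bounded invariant functions. By the monotone class theorem, they are dense in $L^2(\mathcal B^+)$, where $\mathcal B^+$ is the $\sigma$-algebra that they generate. Let $\mathcal B_0$ be trivial, and put $\mathcal B_{j+1}=\mathcal B_j^+$.

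Call $\mathcal B$ *good* if, for every $\mathcal B$-measurable $f:\Omega\to[0,1]$, every $N>2\max C$ and every $\gamma\in(0,1)$,
$$\liminf_m\ \Pr\Big(v\text{ is a frame and }\Phi_vf(\eta)>\int f\,d\mu-\gamma\Big)>0 .$$
Here $\eta$ has law $\mu$, and $v$ is independent of $\eta$ and uniform on $X_m^N$.

**Lemma 6.** *Every $\mathcal B_j$ is good.*

*Proof.* The trivial $\sigma$-algebra is good because frames have positive limiting density. Suppose that $\mathcal B$ is good. Let $f:\Omega\to[0,1]$ be $\mathcal B^+$-measurable, with integral $\alpha$. Given $N$ and $\gamma$, choose $\delta>0$ with $(2+3\cdot2^N)\delta\le\gamma/2$.

Choose $F$ compact over $\mathcal B$ with $\|f-F\|_2^2\le\delta^3$. The set $B=\{\eta:\|f-F\|_\eta\le\delta\}$ belongs to $\mathcal B$ and has measure at least $1-\delta$. Hence $\phi=1_B\,E(f\mid\mathcal B)$ has integral at least $\alpha-\delta$. Take $K$ for $F$ and $\delta$, and take $N'$ from Ramsey's theorem for $K$ colors.

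Since $\mathcal B$ is good, there is $p>0$ such that, for all large $m$, the following event has probability at least $p$: the tuple $v\in X_m^{N'}$ is a frame, and $\Phi_v\phi(\eta)>\alpha-2\delta$.

Fix such a pair $(\eta,v)$, outside a null set. Color $I\in\Lambda_{N'}(C)$ by the part that contains $\sigma_{v_I}F$. There is a subframe $u$ of length $N$ on which each layer has one color. Passing to a subframe can only increase the minima, so $\Phi_u\phi(\eta)>\alpha-2\delta$.

I claim that, with $I$ ranging over any one layer,
$$\int\min_I\sigma_{u_I}f\,d\mu_\eta\ \ge\ \min_I\phi(\sigma_{u_I}\eta)-3\delta2^N. \tag{C.2}$$
This is clear if the minimum on the right is zero. Otherwise, every $\sigma_{u_I}\eta$ lies in $B$. The functions $\sigma_{u_I}f$ are then pairwise within $3\delta$ in $L^2(\mu_\eta)$, and their integrals are $\phi(\sigma_{u_I}\eta)$. Integrating the inequality $\min_Ih_I\ge h_{I_0}-\sum_I|h_I-h_{I_0}|$ gives (C.2).

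It follows that $E(\Phi_uf\mid\mathcal B)(\eta)>\alpha-\gamma/2$. By a union bound over subtuples, a uniform $u\in X_m^N$ is a frame and satisfies this inequality with probability at least $p/\binom{N'}N$. Since $0\le\Phi_uf\le1$, the inequality implies $\mu_\eta(\Phi_uf>\alpha-\gamma)\ge\gamma/2$. Integrating shows that $\mathcal B^+$ is good. □

C.3. **The remainder.** Put $\Delta_af=f\cdot\sigma_af$. For bounded real $f$ and $j\ge1$, let
$$Q_{j,m}(f)=E_{h\in X_m^j}\int\Delta_{h_1}\cdots\Delta_{h_j}f\,d\mu,\qquad \|f\|_{(j)}=\limsup_mQ_{j,m}(f)^{1/2^j}.$$
The number $Q_{j,m}(f)$ is the integral over $\eta$ of the $2^j$th power of the Gowers $U^j(X_m)$ seminorm of $a\mapsto f(\sigma_a\eta)$. So $\|\cdot\|_{(j)}$ is a seminorm.

**Lemma 7.** *If $f$ is bounded and $E(f\mid\mathcal B_j)=0$, then $\|f\|_{(j)}=0$.*

*Proof.* Assume $|f|\le1$. The operators $\Pi_m=E_{a\in X_m}\sigma_a$ are orthogonal projections that decrease to the projection onto invariant functions. For $j\ge0$,
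$$Q_{j+1,m}(f)=E_{h\in X_m^j}\|\Pi_m\Delta_{h_1}\cdots\Delta_{h_j}f\|_2^2\le\|f\|_2^2. \tag{C.3}$$
Invariant functions are $\mathcal B_1$-measurable, so the Lemma holds for $j=1$.

Assume that it holds for $j$, and let $E(f\mid\mathcal B_{j+1})=0$. Replacing $\Pi_m$ by $\Pi_l$ in (C.3), for $l\le m$, gives $Q_{j+1,m}(f)\le E_{a\in X_l}Q_{j,m}(\Delta_af)$. By the inductive hypothesis, conditioning on $\mathcal B_j$ does not change $\|\cdot\|_{(j)}$. With the bound in (C.3), this gives
$$\|f\|_{(j+1)}^{2^{j+1}}\le E_{a\in X_l}\|E(\Delta_af\mid\mathcal B_j)\|_2^2=\int(f\otimes f)\,\Pi_l(f\otimes f)\,d\tilde\mu .$$
Here $\tilde\mu=\int\mu_\eta\times\mu_\eta\,d\mu$ is the relative product over $\mathcal B_j$, with the diagonal action.

As $l\to\infty$, the functions $\Pi_l(f\otimes f)$ converge in $L^2(\tilde\mu)$ to an invariant function $W$ with $|W|\le1$. The right side therefore tends to $\int fF\,d\mu$, where
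$$F(\xi)=\int W(\xi,\xi')f(\xi')\,d\mu_\xi(\xi').$$
By invariance of $W$, the function $\sigma_aF$ is given by the same formula with $\sigma_af$ in place of $f$.

Thus, for almost every $\eta$, all shifts of $F$ lie in the image of the unit ball of $L^2(\mu_\eta)$ under one operator of Hilbert–Schmidt norm at most 1. Such an operator has at most $\delta^{-2}$ singular values above $\delta$. So the image can be covered by a number of balls of radius $2\delta$ that depends only on $\delta$. Hence $F$ is compact over $\mathcal B_j$. It is therefore $\mathcal B_{j+1}$-measurable, and $\int fF\,d\mu=0$. □

Let $\kappa=|\Lambda_N(C)|$.

**Lemma 8.** *Suppose that $|f_I|\le1$ for all $I\in\Lambda_N(C)$. For each $I_0\in\Lambda_N(C)$,*
$$\Big|E_{v\in X_m^N}\,1_{\{v\text{ is a frame}\}}\int\prod_I\sigma_{v_I}f_I\,d\mu\Big|\le Q_{\kappa,m}(f_{I_0})^{1/2^\kappa}.$$

*Proof.* By invariance of $\mu$, replace each $v_I$ by $a+v_I$ and average over $a\in X_m$. Fix $\eta$. Apart from the factor indexed by $I_0$, there are $\kappa$ factors, counting the frame indicator. For each of them, there is a translation of $(a,v)$ that leaves the factor unchanged and adds an arbitrary $h\in X_m$ to $a+v_{I_0}$:

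- For the frame indicator, add $h$ to $a$.
- For the factor $I$, if there is $i\in I_0\setminus I$, add $h$ to $v_i$.
- Otherwise, choose $i\in I\setminus I_0$, and add $h$ to both $a$ and $v_i$.

Apply all $\kappa$ translations, with independent uniform parameters $h_1,\dots,h_\kappa$. For fixed $(a,v)$, the resulting average has the form
$$E_h\,F(h_1+\dots+h_\kappa)\prod_{j=1}^\kappa b_j(h).$$
Here $F$ is a translate of $x\mapsto f_{I_0}(\sigma_x\eta)$, each $|b_j|\le1$, and $b_j$ does not depend on $h_j$. Applying the Cauchy–Schwarz inequality once in each variable bounds this by $\|F\|_{U^\kappa(X_m)}$ in absolute value. Integrate over $\eta$ and use Jensen's inequality. □

C.4. **End of the proof.** Assume $\varepsilon\le1$. Put $\delta=\varepsilon/4$, $\alpha=\int f^*d\mu$ and $\phi=E(f^*\mid\mathcal B_\kappa)$. Apply Lemma 6 to $\phi$ with $\gamma=\delta$, and round each layer minimum down to a multiple of $\delta$.

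There are finitely many possible rounded vectors. Hence there are $p>0$ and a vector $(\beta_c)_{c\in C}$ with mean above $\alpha-2\delta$ such that, for infinitely many $m$,
$$\Pr\big(v\text{ is a frame and }\phi(\sigma_{v_I}\eta)\ge\beta_{q(I)}\text{ for all }I\in\Lambda_N(C)\big)\ge p .$$

Let $\chi_c$ be the indicator of $\{f^*\ge\beta_c-\delta\}$, and let $\phi_c=E(\chi_c\mid\mathcal B_\kappa)$. Then $\phi_c\ge\delta$ wherever $\phi\ge\beta_c$. Indeed, either $\beta_c=0$ and $\chi_c=1$, or $f^*\le\beta_c-\delta+\chi_c$. For the same values of $m$, therefore,
$$E_{v\in X_m^N}\,1_{\{v\text{ is a frame}\}}\int\prod_I\sigma_{v_I}\phi_{q(I)}\,d\mu\ \ge\ p\delta^\kappa .$$

By Lemmas 7 and 8, replacing the factors $\phi_{q(I)}$ by $\chi_{q(I)}$, one at a time, changes the left side by $o(1)$. So there is a frame $v$ such that, on a set of positive measure, $\sigma_{v_I}f^*\ge\beta_{q(I)}-\delta$ for all $I$. On that set, $\Phi_vf^*>\alpha-3\delta$. This contradicts (C.1). □

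## APPENDIX D. PROOF OF LEMMA 5

Let $S\subseteq\mathbf F_2^n$ be the set of solutions. Filter the algebra of functions $S\to\mathbf F_2$ by polynomial degree. The associated graded algebra has dimension $|S|$, and it is a quotient of
$$A_n=\mathbf F_2[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2).$$

Let $e_j$ denote the $j$th elementary symmetric polynomial. On the coordinates of $a+\sum_ix_iv_i$, it takes the constant value $\binom wj$ for $x\in S$. Put $\ell_p=\sum_iv_i(p)x_i$. It follows that $e_j(\ell_1,\dots,\ell_M)$ vanishes in the graded algebra for every $j\ge1$.

For $|I|=j$, the coefficient of $x^I$ in $e_j(\ell_1,\dots,\ell_M)$ counts the injections $\iota:I\to[M]$ with $v_i(\iota(i))=1$ for all $i$. By Möbius inversion over the partitions $\pi$ of $I$, this number equals
$$\sum_\pi\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\,\Big|\prod_{i\in B}v_i\Big| .$$
A block of size at least three contributes an even factorial. A block of size two contributes an even intersection. The partition into singletons contributes an odd number. Hence $e_j(\ell_1,\dots,\ell_M)=e_j(x_1,\dots,x_n)$ in $A_n$.

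For $r\ge-1$, let $d(n,r)$ be the dimension of $A_{n,r}=A_n/(e_j:j>r)$, where $e_0=1$. I have shown that $|S|\le d(n,0)$. For even $n$, the integral version of $A_{n,0}$ appears in (Khovanov 2004). The bound needed here has a short direct proof.

Note that $d(n,-1)=0$, and that $d(0,r)=1$ for $r\ge0$. Let $n\geq1$ and $r\ge0$, and write $e_j'=e_j(x_1,\dots,x_{n-1})$. In $A_n$,
$$e_j'=e_j+x_ne_{j-1},\qquad x_ne_j'=e_{j+1}+e_{j+1}' .$$

Let $A'$ be the subalgebra of $A_{n,r}$ generated by $x_1,\dots,x_{n-1}$. By the first identity, $A'$ is a quotient of $A_{n-1,r+1}$. The $A'$-module $A_{n,r}/A'$ is generated by $x_n$. By the second identity, it is annihilated by $e_j'$ for all $j>r-1$. Therefore
$$d(n,r)\le d(n-1,r+1)+d(n-1,r-1).$$
So $d(n,0)$ is at most the number of walks with $n$ steps of size $\pm1$ that start at zero and stay nonnegative. That number is $\binom n{\lfloor n/2\rfloor}$. □
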